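# A Sharp Universal Lower Bound for the Persistence of Normalized Time-delay Embeddings of Single-peaked Periodic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Topological tests of periodicity look for a long-lived loop in a time-delay embedding. Existing lower bounds for its lifetime depend on Fourier coefficients or on reach, and they restrict the delay. We show that after pointwise centering and normalization there is an absolute bound. Let a continuous periodic signal rise strictly once and fall strictly once per period. Then, for every dimension and every delay for which the normalized embedding is defined, and over every field, the one-dimensional Čech diagram contains a point $(0,d)$ with $d\ge 1/\sqrt3$. For the Vietoris–Rips diagram the bound is $d\ge1$. Neither constant can be increased. The same bounds hold for signals with $k$ peaks per period, provided the window is shorter than every monotone stretch and the characteristic does not divide $k$. For single-peaked signals in the infinite-dimensional limit, the sharp Čech constant is $1/\sqrt2$, and every other loop has persistence less than $0.16$. For Lipschitz signals observed without noise, we deduce a finite-sample power bound for the subsampling test that needs no reach condition.

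**Keywords and phrases** Time-delay embedding, persistence diagram, unimodality, concordance, subsampling

## 1 Introduction

A time-delay embedding [13] sends a periodic signal to a closed curve. Perea and Harer [12] proposed to center and normalize each window and to score periodicity by the longest bar in one-dimensional persistent homology. Park, An, Kim and Kim [10, 11] turned this approach into a statistical procedure, using the subsampling confidence bound of Fasy et al. [6].

Such a procedure detects a loop only if the loop outlives the confidence bound. It therefore needs a lower bound for the death time, and the bounds we know of are of two kinds. Spectral bounds go back to the case of a sinusoid, whose embedding is an ellipse [5, 12]. With the delay tuned to the period, [12, Theorem 6.8] bounds the Vietoris–Rips death time below by $\sqrt3$ times the largest normalized Fourier amplitude. Gakhar and Perea [7] treat other delays and quasiperiodic signals, at the cost of the least singular value of a Vandermonde matrix. Reach bounds [10, Corollary 19], [11, Corollary 4.4] apply to the unnormalized embedding at small delays, and depend on derivative bounds and a separation constant. Both kinds of bound degenerate, for instance as a pulse of unit variance becomes narrow.

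The periodic signals of [10] satisfy a further hypothesis: the phase curve $(f,f')$ returns to a point only after a whole period. As we show below, this forces $f$ to have a single peak per period, which is a condition on order alone. We ask whether this condition by itself guarantees a long bar, however badly the window is chosen.

**Our contribution** The answer is yes for the normalized embedding, and we find the best constant.

- For every single-peaked signal and every window that can be normalized, some loop is born at $0$ and lives at least until radius $1/\sqrt3$ (Theorem 3). No smoothness and no knowledge of the period are needed. The theorem also covers signals with $k$ peaks, for short windows and characteristic not dividing $k$.
- The constant is optimal, even for smooth signals (Theorem 4).
- For single-peaked signals, the limit diagram of [10] has exactly one long bar. Its death time lies in $[1/\sqrt2,1]$, and both ends are sharp (Theorem 6).
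- For Lipschitz signals covered by Theorem 3 and noise-free samples, the subsampling test finds the loop with probability tending to one (Corollary 8).

The main tool is an inequality for three arbitrary vectors, stated in terms of concordant pairs in the sense of Kendall [9]. We use it to build an integer cocycle, in the spirit of circular coordinates [4].

## 2 Preliminaries

### 2.1 Time-delay Embedding

We rescale time so that the period is $1$, and put $\mathbb T=\mathbb R/\mathbb Z$. For a continuous $f:\mathbb T\to\mathbb R$, an integer $m\geq1$ and $\tau>0$, let
$$SW_{m,\tau}f(t)=\big(f(t),f(t+\tau),\dots,f(t+m\tau)\big)\in\mathbb R^{m+1}.$$
Coordinates are indexed by $0,\dots,m$. Let $C$ be the orthogonal projection onto the vectors with coordinate sum zero, and let $\nu(x)=Cx/\|Cx\|$ for nonconstant $x$. We write
$$M_{m,\tau}=SW_{m,\tau}f(\mathbb T),\qquad \bar M_{m,\tau}=\nu(M_{m,\tau}).$$
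The function $f(t+\tau)-f(t)$ has mean zero, so it vanishes somewhere. Hence if $m=1$ or $2\tau\in\mathbb Z$, some window is constant and $\bar M_{m,\tau}$ is undefined.

### 2.2 Persistence Diagrams

Let $M$ be a compact subset of a Hilbert space. A finite subset of $M$ is a simplex of the Čech complex $\check C_r(M)$ if it lies in an open ball of radius $r$. It is a simplex of the Vietoris–Rips complex $VR_r(M)$ if its diameter is less than $r$. By the nerve theorem, the Čech filtration has the persistent homology of the open offsets $M^r$. We have
$$\check C_r\subset VR_{2r},\qquad VR_r\subset \check C_r,\qquad VR_r^{(2)}\subset\check C_{r/\sqrt3},\tag{1}$$
where $VR_r^{(2)}$ is the 2-skeleton. The last inclusion is Jung's theorem in the plane.

Fix a field $\mathbb F$. We denote the one-dimensional diagrams by $\mathcal P(M)$ and $\mathcal P^{VR}(M)$, and use the following facts from [2, 3].

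- For $r<r'$, the map on $H_1$ from scale $r$ to scale $r'$ has finite rank. This rank counts the bars that contain $[r,r']$.
- If $d_H(M,M')<\epsilon$, the Čech modules are $\epsilon$-interleaved and the Vietoris–Rips modules are $2\epsilon$-interleaved.
- Modules that are $\epsilon$-interleaved have diagrams at bottleneck distance $d_B\le\epsilon$.

### 2.3 The Principal Class

When $M$ is the image of a continuous curve $\gamma$ defined on $\mathbb T$, we take $\mathbb T$ as the vertex set of both complexes. Repeated vertices do not change the homotopy type. All sufficiently fine polygons $t_0<t_1<\dots<t_L=t_0+1$ represent the same element of $H_1(\check C_r;\mathbb F)$, which we call the *principal class*.

Let $D(\gamma)$ be the supremum of the $r$ at which this class is nonzero, with $\sup\emptyset=0$. Define $D^{VR}(\gamma)$ likewise. By (1),
$$\sqrt3\,D(\gamma)\le D^{VR}(\gamma)\le2D(\gamma).\tag{2}$$
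The principal class is present at every positive scale. So if $D(\gamma)>0$, then $\mathcal P(M)$ contains a point $(0,d)$ with $d\ge D(\gamma)$, and similarly for $\mathcal P^{VR}(M)$.

## 3 Assumptions and Statistical Model

► **Definition 1.** A continuous $f:\mathbb T\to\mathbb R$ has *$k$ peaks* if there are turning points $\dots<p_l<q_l<p_{l+1}<\cdots$, with $p_{l+k}=p_l+1$ and $q_{l+k}=q_l+1$, such that $f$ is strictly decreasing on each $[p_l,q_l]$ and strictly increasing on each $[q_l,p_{l+1}]$. We write $\Delta(f)$ for the least length of these intervals. If $k=1$, we call $f$ *single-peaked*.

For a function of minimal period $1$, Assumption 1 of [10] requires $(f,f')$ to be injective on $\mathbb T$.

► **Proposition 2.** *If $f\in C^1(\mathbb T)$ and $(f,f')$ is injective on $\mathbb T$, then $f$ is single-peaked.*

Assumption 2 of [10] makes all critical points nondegenerate, so a periodic function satisfying it has $k$ peaks for some $k$. Our results thus concern the two following settings.

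► **Assumption A.** $f$ is single-peaked, $m\ge2$, and $2\tau\notin\mathbb Z$. The field $\mathbb F$ is arbitrary.

► **Assumption B.** $f$ has $k$ peaks, $m\ge2$, and $m\tau<\Delta(f)$. The characteristic of $\mathbb F$ does not divide $k$.

By Section 2.1, Assumption A excludes only the windows that cannot be normalized.

In Section 5, the times $t_1,\dots,t_n$ are independent and uniform on an interval $I$ of length at least one period. We observe the points $\nu(SW_{m,\tau}f(t_i))$ without noise.

## 4 Universal Bounds for the Persistence Diagram

### 4.1 Finite Windows

► **Theorem 3.** *Under Assumption A or Assumption B, the number $\kappa=\min_t\|C\,SW_{m,\tau}f(t)\|$ is positive, and the following hold.*

1. *$\mathcal P(\bar M_{m,\tau})$ contains a point $(0,d)$ with $d\ge1/\sqrt3$.*
2. *$\mathcal P^{VR}(\bar M_{m,\tau})$ contains a point $(0,d)$ with $d\ge1$.*
3. *The same statements hold for the unnormalized set $M_{m,\tau}$, with the bounds $\kappa/\sqrt3$ and $\kappa$.*

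Every Čech death time of a subset of the unit sphere is at most $1$. So under these assumptions, no choice of waveform, dimension or delay can shrink the longest normalized bar by more than a factor $\sqrt3$ from that of a round circle. The curve need not be embedded or have positive reach.

► **Theorem 4.** *For every $\eta>0$ there are $m$, $\tau$ and a function $f\in C^\infty(\mathbb T)$ with exactly two critical points, both nondegenerate, with the following properties. Assumptions A and B both hold. Over every field, each point $(0,d)$ of $\mathcal P^{VR}(\bar M_{m,\tau})$ has $d\le1+\eta$, and each point $(0,d)$ of $\mathcal P(\bar M_{m,\tau})$ has $d\le(1+\eta)/\sqrt3$.*

The dimension in Theorem 4 grows as $\eta\to0$. We do not claim sharpness for a fixed $m$.

► **Remark 5.** The principal class does depend on the field when $k>1$, as observed in [12]. For $f(t)=\cos4\pi t+\epsilon\cos2\pi t$ and a fixed short window, the normalized curve is within $O(\epsilon)$ of a twice-traversed circle. Over $\mathbb F_2$ its principal class dies at scale $O(\epsilon)$.

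### 4.2 The Limit Diagram

Let $f$ be single-peaked, with $\int_{\mathbb T}f=0$ and $\int_{\mathbb T}f^2=1$. Consider the curve $\gamma_\infty(t)=f(t+\cdot)$ in $L^2(\mathbb T)$, and let $\mathcal P_\infty$ be its Čech diagram.

► **Theorem 6.** *For such $f$ and every field, the following hold.*

1. *$\mathcal P(\bar M_{m,\tau})\to\mathcal P_\infty$ in bottleneck distance as $m\to\infty$, both for $\tau=1/(m+1)$ and for every fixed irrational $\tau$.*
2. *$\mathcal P_\infty$ has exactly one point $(0,d)$ born at zero, and $1/\sqrt2\le d\le1$. Both constants are best possible.*
3. *Every other point $(a,d')$ of $\mathcal P_\infty$ satisfies*
$$d'\le\sqrt{3/2}\;a\qquad\text{and}\qquad d'-a\le\frac{\sqrt3-\sqrt2}{2}<0.16 .$$

By part 1, $\mathcal P_\infty$ is the limit diagram of [10, Lemma 12]. We do not claim that the constants in part 3 are optimal.

Theorem 6 rests on two inequalities for the autocorrelation. Put
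$$g(t)=\int_{\mathbb T}f(x)f(x+t)\,dx,\qquad \rho(t)=\|\gamma_\infty(t)-\gamma_\infty(0)\|=\sqrt{2-2g(t)}.$$
On the real line, the autocorrelation of a unimodal density decreases with the lag, by a theorem of Hodges and Lehmann [8]. On the circle it need not decrease, and we use the following substitute.

► **Lemma 7.** *For $f$ as above:*

1. *$g(t)\le0$ for $1/3\le t\le2/3$;*
2. *$\rho(s)^2\le\rho(t)^2+\min\{1,\rho(t)^2/2\}$ for $0\le s\le t\le1/2$.*

## 5 Periodicity Detection

Write $\gamma=\nu\circ SW_{m,\tau}f$ and $X=\{\gamma(t_1),\dots,\gamma(t_n)\}$. Fix $0<\alpha<1$ and $4\le b\le n$, and let $X^{(j)}$ run over the subsamples of size $b$. Following [6, 10], set
$$L(r)=\binom nb^{-1}\sum_j\mathbf 1\{d_H(X^{(j)},X)>r\},\qquad c_\alpha=2\inf\{r\ge0:L(r)\le\alpha\}.$$
The rule of [11] reports a loop when the sample diagram has a point $(a,d)$ with $a\le c_\alpha$ and $d-a>2c_\alpha$. We apply this rule to the normalized sample $X$.

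If $f$ is Lipschitz and $\kappa>0$, then $\gamma$ is Lipschitz. Put
$$\Lambda=|I|\operatorname{Lip}(\gamma),\qquad \pi(p,r)=\lceil\Lambda/r\rceil\exp\!\big(-p/\lceil\Lambda/r\rceil\big).$$

► **Corollary 8.** *Let $f$ be Lipschitz, and suppose Assumption A or B holds. With probability at least*
$$1-\pi\big(n,\tfrac1{3b}\big)-\alpha^{-1}\pi\big(b,\tfrac1{12}\big),$$
*we have $d_B(\mathcal P(X),\mathcal P(\bar M_{m,\tau}))\le c_\alpha$ and the rule reports a loop. For fixed $f,m,\tau,I,\alpha$, this probability tends to $1$ when $b\to\infty$ and $b=o(n/\log n)$.*

► **Remark 9.** The signal and the window enter this bound only through $\Lambda$. The corollary concerns periodic signals and does not control false detections. A non-periodic signal whose normalized trajectory is close to that of a periodic one has a similar diagram.

## 6 Concluding Remarks

For a single-peaked periodic signal, the normalized embedding has a loop that lives until radius $1/\sqrt3$, whichever admissible window is used. A poor delay can therefore raise the required sample size, but it cannot remove the loop. When the delays fill the period evenly, the guarantee improves in the limit to $1/\sqrt2$, and all competing loops become short.

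**Future Work:** The best constant for a fixed dimension remains open, as does the best bound for the secondary loops in Theorem 6.

## A Proof for Section 3

**Proof of Proposition 2.** Since $f'=0$ at an extremum, the minimum and the maximum are each attained at a single point of $\mathbb T$. Say these points are $0$ and $p\in(0,1)$.

Suppose $f$ is not injective on $[0,p]$. By compactness, choose $s<t$ in $[0,p]$ with $f(s)=f(t)$ and $h=t-s$ maximal. Uniqueness of the extrema gives $0<s<t<p$, and the hypothesis gives $f'(s)\ne f'(t)$. By the implicit function theorem, the equation $f(s'+h')=f(s')$ has a solution $s'$ near $s$ for every $h'$ near $h$. Taking $h'>h$ contradicts maximality.

So $f$ is strictly increasing on $[0,p]$. The same argument applies on $[p,1]$. ◀

## B Proofs for Section 4.1

### B.1 Concordance Graphs

This subsection concerns arbitrary vectors in $\mathbb R^{m+1}$. For a pair of distinct indices $e=\{i,j\}$, put
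$$w_e(x,y)=(x_i-x_j)(y_i-y_j),\qquad w_e^-=\max\{-w_e,0\}.$$
Then
$$\sum_ew_e(x,y)=(m+1)\langle Cx,Cy\rangle.\tag{3}$$

The *concordance graph* of $x$ and $y$ has vertices $0,\dots,m$, and its edges are the pairs with $w_e>0$. The weight $w(V)$ of a connected component $V$ is the sum of $w_e$ over its edges. For each unordered pair $\{x,y\}$, fix a component of maximal weight. We call its edges *major*, and all other edges *minor*.

► **Lemma 10.** *For all $x,y$, we have $\;2\sum_{e\text{ minor}}w_e\le\sum_ew_e^-$.*

**Proof.** Write $i\preceq j$ if $x_i\le x_j$ and $y_i\ge y_j$. This relation is transitive, and two distinct indices are comparable exactly when they are not joined by an edge. In particular, if $\{i,j\}$ is an edge, no index $l$ satisfies $i\preceq l\preceq j$.

Let $V,V'$ be different components. Each element of $V$ is comparable with each element of $V'$, so after exchanging names we have $i\preceq i'$ for some $i\in V$ and $i'\in V'$. By the preceding observation, this relation is preserved when either index is moved along an edge. Hence it holds for all $i\in V$ and $i'\in V'$.

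Subtracting constants from $x$ and $y$, we may therefore assume
$$x\le0\le y\ \text{ on }V,\qquad y\le0\le x\ \text{ on }V'.$$
Let $P=\sum_V|x_i|$ and $R=\sum_V|y_i|$, and define $P',R'$ in the same way on $V'$.

An edge of $V$ with $x_i>x_j$ and $y_i>y_j$ has weight at most $|x_j||y_i|$. So $w(V)\le PR$, and in the same way $w(V')\le P'R'$. For $i\in V$ and $i'\in V'$,
$$w^-_{\{i,i'\}}=(|x_i|+|x_{i'}|)(|y_i|+|y_{i'}|)\ge|x_i||y_{i'}|+|x_{i'}||y_i|.$$
Summing gives
$$\sum_{i\in V,\ i'\in V'}w^-_{\{i,i'\}}\ \ge\ PR'+P'R\ \ge\ 2\sqrt{w(V)w(V')}\ \ge\ 2\min\{w(V),w(V')\}.$$
Apply this to the chosen component of maximal weight and each other component in turn. The sets of index pairs involved are disjoint, so the inequalities add up to the claim. ◀

► **Lemma 11.** *Suppose that*
$$\|Cx-Cy\|^2+\|Cy-Cz\|^2+\|Cz-Cx\|^2<\|Cx\|^2+\|Cy\|^2+\|Cz\|^2.$$
*Then some pair $e$ is a major edge for all three of $\{x,y\}$, $\{y,z\}$ and $\{z,x\}$.*

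**Proof.** For $e=\{i,j\}$, put $X=x_i-x_j$, $Y=y_i-y_j$, $Z=z_i-z_j$ and
$$Q_e=XY+YZ+ZX-\tfrac12(X^2+Y^2+Z^2).$$
By (3), the hypothesis says that $\sum_eQ_e>0$. Suppose that no $e$ is major for all three pairs of vectors. We claim that for every $e$,
$$Q_e\le\sum\big(2w_e\mathbf 1\{e\text{ minor}\}-w_e^-\big),\tag{4}$$
where the sum runs over the three pairs of vectors.

If $X,Y,Z$ are nonzero and have the same sign, then $e$ is an edge of all three graphs, and the terms $w_e^-$ vanish. The edge is minor for some pair, say $\{x,y\}$. Then (4) follows from
$$Q_e=2XY-\tfrac12(X+Y-Z)^2\le2XY.$$

Otherwise at most one of the three products $XY,YZ,ZX$ is positive, and that product is at most $\frac12(X^2+Y^2+Z^2)$. So $Q_e\le-\sum w_e^-$, and (4) holds again.

Summing (4) over $e$ and using Lemma 10 three times gives $\sum_eQ_e\le0$, a contradiction. ◀

### B.2 Proof of Theorem 3

► **Proposition 12.** *Let $x:\mathbb T\to\mathbb R^{m+1}$ be continuous, with $\|Cx(t)\|\ge\kappa>0$ for all $t$. Let $\phi:\mathbb T\to\mathbb T$ be continuous of degree $k$, with $k\ne0$ in $\mathbb F$. Suppose there are points $\alpha_0,\dots,\alpha_m,\beta_0,\dots,\beta_m\in\mathbb T$ such that, for all $i\ne j$,*
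$$\phi\big(\{t:x_i(t)>x_j(t)\}\big)\ \text{ lies in one component }W_{ij}\text{ of }\ \mathbb T\setminus\{\beta_i,\alpha_j\}.\tag{5}$$
*Then $D(x)\ge\kappa/\sqrt3$.*

**Proof.** Let $r=\kappa/\sqrt3$. We construct an integer cocycle on $\check C_r$ that takes the value $k$ on a fine polygon.

*Edges.* Let $\{s,t\}$ be an edge of $\check C_r$. Then $\|Cx(s)-Cx(t)\|^2<4\kappa^2/3$, so
$$\langle Cx(s),Cx(t)\rangle>\kappa^2/3.\tag{6}$$
By (3), the concordance graph of $x(s)$ and $x(t)$ has an edge. Write each of its edges as an ordered pair $(i,j)$ with $x_i>x_j$ at both times. Let $\ell_{ij}(s,t)$ be the signed length of the path from $\phi(s)$ to $\phi(t)$ inside the arc $W_{ij}$.

This is the only simple path between these points that avoids $\beta_i$, and also the only one that avoids $\alpha_j$. So two edges with the same first index, or with the same second index, give the same length. If $(i,j)$ and $(j,l)$ are edges, then so is $(i,l)$, and $\ell_{ij}=\ell_{il}=\ell_{jl}$. Thus $\ell_{ij}(s,t)$ is constant on each component of the concordance graph.

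Let $\ell(s,t)$ be its value on the major edges. Then $\ell(t,s)=-\ell(s,t)$, and $\ell(s,t)\equiv\phi(t)-\phi(s)\pmod1$.

*Triangles.* Let $\{s,t,u\}$ be a triangle of $\check C_r$. For any three points, the sum of the squared mutual distances is at most three times the sum of the squared distances to any fixed center. Here this sum is less than $9r^2=3\kappa^2$. Since $C$ does not increase distances, Lemma 11 applies to $x(s),x(t),x(u)$ and gives a common major edge $(i,j)$.

All three lengths can then be measured in the same arc $W_{ij}$, so
$$\ell(s,t)+\ell(t,u)=\ell(s,u).$$
Let $\hat\phi(t)\in[0,1)$ represent $\phi(t)$. It follows that $\omega(s,t)=\ell(s,t)-\hat\phi(t)+\hat\phi(s)$ is an integer cocycle on $\check C_r$.

*The principal class.* By Lemma 10, the total weight of the major edges is at least $\sum_ew_e$. By (3) and (6), some major edge $(i,j)$ therefore has weight at least $2\kappa^2/(3m)$. Since $x$ is bounded, this gives $x_i(s)-x_j(s)\ge c$ for a constant $c>0$ that does not depend on $s$ and $t$.

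By uniform continuity, if $t-s>0$ is small enough, then $x_i>x_j$ throughout $[s,t]$. So $\phi([s,t])\subset W_{ij}$, and $\ell(s,t)$ is the increment on $[s,t]$ of a continuous lift of $\phi$. Hence $\omega$ sums to $k$ along any sufficiently fine polygon. Since $k\neq0$ in $\mathbb F$, the principal class is nonzero. ◀

**Proof of Theorem 3.** The map $\nu$ preserves the order of the coordinates. By Proposition 12 and (2), it suffices to show that no window is constant and that $x=SW_{m,\tau}f$ satisfies (5). We then apply the proposition to both $x$ and $\nu\circ x$.

*Assumption A.* The times $t$, $t+\tau$, $t+2\tau$ are distinct in $\mathbb T$, and $f$ takes each value at most twice. So no window is constant.

Shift time so that $f$ increases on $[0,p]$ and decreases on $[p,1]$. Take $\phi$ to be the identity, and put
$$\beta_i=-i\tau,\qquad\alpha_j=p-j\tau.$$
If $(j-i)\tau\in\mathbb Z$, the set in (5) is empty. Otherwise let $h\in(0,1)$ represent $(j-i)\tau$.

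Suppose $x_i(t)>x_j(t)$. Then $t+i\tau$ is not the minimum point, so it has a representative $u\in(0,1)$, and $f(u)>f(u+h)$. This rules out $u+h\le p$, because $f$ increases on $[0,p]$. It also rules out $u+h\ge p+1$, because then $p\le u+h-1<u<1$. Hence
$$u\in(0,1)\cap(p-h,\;p+1-h).$$
This is a fixed interval with no point congruent to $0$ or to $p-h$. Translating it by $-i\tau$ gives an arc that avoids $\beta_i$ and $\alpha_j$, which proves (5).

*Assumption B.* The interval $[t,t+2\tau]$ contains at most one turning point. So $f$ is strictly monotone on one of its halves, and no window is constant.

Since $m\tau<\Delta(f)$, the times at which some coordinate passes a turning point occur in the order
$$\cdots<p_l-m\tau<\dots<p_l<q_l-m\tau<\dots<q_l<p_{l+1}-m\tau<\cdots.$$
Choose real numbers $\alpha_m<\dots<\alpha_0<\beta_m<\dots<\beta_0<\alpha_m+1$. Define an increasing piecewise linear map $\tilde\phi:\mathbb R\to\mathbb R$ by interpolating the values
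$$\tilde\phi(p_l-j\tau)=\alpha_j+l,\qquad\tilde\phi(q_l-i\tau)=\beta_i+l.$$
It satisfies $\tilde\phi(t+1)=\tilde\phi(t)+k$, so it induces a map $\phi$ of degree $k$.

Suppose $x_i(t)>x_j(t)$. If $i<j$, the interval $(t+i\tau,t+j\tau)$ meets some $(p_l,q_l)$. Then $p_l-j\tau<t<q_l-i\tau$, so $\tilde\phi(t)-l\in(\alpha_j,\beta_i)$. If $i>j$, the interval $(t+j\tau,t+i\tau)$ meets some $(q_l,p_{l+1})$, and in the same way $\tilde\phi(t)-l\in(\beta_i,\alpha_j+1)$. This proves (5). ◀

### B.3 Proof of Theorem 4

We work with $\tau=1$ and rescale the period at the end. We first describe a set $Y$ in which all loops born near zero die early. We then approximate $Y$ by a normalized embedding.

**Step 1: the model set.** Let $e_0,\dots,e_m$ be the standard basis and let $\mathbf j=(0,1,\dots,m)$. Put
$$\mathbf a=\nu(e_0),\qquad\mathbf b=\nu(-e_m),\qquad\mathbf h=\nu(\mathbf j).$$
Direct computation gives
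$$\langle\mathbf a,\mathbf b\rangle=\frac1m,\qquad\langle\mathbf a,\mathbf h\rangle=\langle\mathbf b,\mathbf h\rangle=-\sqrt{\frac3{m+2}}.$$
So these vectors are asymptotically orthonormal as $m\to\infty$. Let $K$ be the set of nonincreasing centered unit vectors. It is a spherical simplex containing $\mathbf a$ and $\mathbf b$. With brackets denoting minor great-circle arcs, let
$$Y=K\cup[\mathbf a,\mathbf h]\cup[\mathbf h,\mathbf b].$$

Apart from $\mathbf a$ and $\mathbf b$, the points of the two arcs are $\nu(\mathbf j+\beta e_0)$ and $\nu(\mathbf j-\beta e_m)$ with $\beta\ge0$. None of these lies in $K$, and the arcs meet each other only at $\mathbf h$. Thus $Y$ is a compact polyhedron homotopy equivalent to a circle. Its first homology is generated by the boundary $\Gamma$ of the spherical triangle $\mathbf{abh}$.

Cut $\Gamma$ into three pieces at the midpoints of its sides. If the vertices were orthonormal, each piece would have diameter $1$, since two points in the same piece have inner product at least $\cos^2(\pi/4)=1/2$. Fix $m$ so large that each piece has diameter less than $r=1+\eta/2$.

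In $VR_r(Y)$, every finite subset of a piece is then a simplex. So $\Gamma$ is homologous to the boundary of the triangle spanned by the three midpoints. That triangle is also a simplex, because any two midpoints lie in a common piece. Hence $\Gamma$ is null-homologous in $VR_r(Y)$.

**Step 2: sets close to $Y$.** The set $Y$ is a neighborhood retract. So for small $\epsilon>0$, the inclusion $Y^{3\epsilon}\subset Y^{1/4}$ is homotopic to a map into $Y$, and its image on $H_1$ is spanned by $\Gamma$. Fix such an $\epsilon\le\min\{\eta/4,1/12\}$. By (1),
$$VR_{3\epsilon}(Y)\subset\check C_{3\epsilon}(Y)\subset\check C_{1/4}(Y)\subset VR_r(Y),$$
and by Step 1 the composite is zero on $H_1$.

Now let $M$ be compact with $d_H(M,Y)<\epsilon$. By interleaving, the map
$$H_1(VR_\epsilon(M))\to H_1(VR_{1+\eta}(M))$$
factors through this composite, so it is zero. By (1), the map from $H_1(\check C_{\epsilon/2}(M))$ to $H_1(\check C_{(1+\eta)/\sqrt3}(M))$ is zero too. So both diagrams of $M$ satisfy the asserted bounds. It remains to find $f$ with $d_H(\bar M_{m,1},Y)<\epsilon$.

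**Step 3: the signal.** Choose a finite $\epsilon/2$-dense subset of $K$ consisting of at least two strictly decreasing vectors. Add a constant to each so that their concatenation is a strictly decreasing sequence, indexed by $0,\dots,T$. Then $T>m$. Let $\varphi$ be its linear interpolation, extended by constants outside $[0,T]$. For $A>0$, put
$$F_A(t)=A\varphi(t)+\min\{t,0\}+\max\{t-T,0\},\qquad R=A\big(\varphi(0)-\varphi(T)\big).$$

The function $F_A$ has slope $1$ outside $[0,T]$, and $F_A(-R/2)=F_A(T+R/2)$. So its restriction to $[-R/2,T+R/2]$ extends to a single-peaked function $f_A$ of period $T+R$. For $R>2m$, Assumptions A and B hold after rescaling, and $f_A$ has the same normalized windows as $F_A$. These windows are as follows.

- For $t\le-m$ or $t\ge T$, the normalized window is $\mathbf h$.
- For $t\in[-m,-m+1]$, it is $\nu(\mathbf j-\beta e_m)$, where $\beta$ increases from $0$ to $1+A(\varphi(0)-\varphi(1))$. These points fill $[\mathbf h,\mathbf b]$ in the limit $A\to\infty$.
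- For $t\in[T-1,T]$, the windows likewise lie on $[\mathbf a,\mathbf h]$ and fill it in the limit.
- For $t\in[-m+1,T-1]$, the vector $SW_{m,1}\varphi(t)$ is nonincreasing and nonconstant. By compactness, the normalized window converges uniformly to $\nu(SW_{m,1}\varphi(t))\in K$ as $A\to\infty$. These limits include all the chosen vectors.

Hence $d_H(\bar M_{m,1},Y)<\epsilon$ for large $A$.

Finally, approximate $f_A$ uniformly by a smooth function that is weakly monotone on the same two arcs and constant near the two turning points. Add a small multiple of a fixed smooth function whose only critical points are a nondegenerate maximum and minimum at those same points. The result has the required form. Since $\kappa>0$, the set $\bar M_{m,1}$ depends continuously on $f$ in the uniform norm, so the inequality $d_H(\bar M_{m,1},Y)<\epsilon$ persists. ◀

## C Proofs for Section 4.2

### C.1 Proof of Lemma 7

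For $\min f<\lambda,\mu<\max f$, the sets $A_\lambda=\{f>\lambda\}$ and $B_\mu=\{f<\mu\}$ are open arcs. Given $0<t\le1/2$, choose levels $q_-\le q_+$ such that $A=A_{q_+}$ and $B=B_{q_-}$ both have length $t$. Put $c=(q_++q_-)/2$ and $q=(q_+-q_-)/2$, and write
$$f-c=u-v+w,\qquad u=(f-q_+)_+,\qquad v=(q_--f)_+.$$
Then $|w|\le q$, with $w=q$ on $\bar A$ and $w=-q$ on $\bar B$. Define the self-adjoint operator
$$S\psi(x)=\tfrac12\big(\psi(x+t)+\psi(x-t)\big).$$
An open arc of length $t\le1/2$ is disjoint from its translates by $\pm t$. Therefore
$$\langle u,Su\rangle=\langle v,Sv\rangle=0.\tag{7}$$

*Part 1.* Since $g(t)=g(1-t)$, we may assume $1/3\le t\le1/2$. The points $x-t,x,x+t$ cut the circle into arcs of length at most $t$. So both $\bar A$ and $\bar B$ contain one of these points. It follows that
$$Sw\le0\ \text{ on }A,\qquad Sw\ge0\ \text{ on }B,\qquad Sw=0\ \text{ outside }\bar A\cup\bar B.$$
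Thus $\langle u-v,Sw\rangle\le0$ and $\langle w,Sw\rangle\le0$. Also $\langle u,Sv\rangle\ge0$. Together with (7), this gives
$$g(t)+c^2=\langle f-c,S(f-c)\rangle=-2\langle u,Sv\rangle+2\langle u-v,Sw\rangle+\langle w,Sw\rangle\le0.$$

*Part 2.* The case $t=0$ is trivial. We use the identity $(y-z)_+^2=2\iint\mathbf 1\{z<\mu<\lambda<y\}\,d\mu\,d\lambda$. It gives
$$\rho(s)^2=2\iint_{\mu<\lambda}\delta_s(A_\lambda,B_\mu)\,d\mu\,d\lambda,\qquad\delta_s(E,F)=\int_E\big(\mathbf 1_F(x+s)+\mathbf 1_F(x-s)\big)\,dx.$$
The quantity $\delta_s(E,F)$ is symmetric in $E$ and $F$.

Fix $\mu<\lambda$ and $x\in A_\lambda$. Then $J=B_\mu-x$ is an open interval whose closure lies in $(0,1)$. Compare how many of $s,1-s$ and how many of $t,1-t$ belong to $J$, recalling that $s\le t\le1-t\le1-s$.

- If $J$ contains both $s$ and $1-s$, it contains both $t$ and $1-t$. So the first count exceeds the second by at most $1$.
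- If $|J|\ge t$, then $s\in J$ implies $t\in J$, and $1-s\in J$ implies $1-t\in J$. So the first count does not exceed the second.

By symmetry, $\delta_s-\delta_t\le\min\{|A_\lambda|,|B_\mu|\}$ always, and $\delta_s-\delta_t\le0$ unless both arcs are shorter than $t$. Hence
$$\rho(s)^2-\rho(t)^2\le2\int_{q_+}^\infty\!\int_{-\infty}^{q_-}\min\{|A_\lambda|,|B_\mu|\}\,d\mu\,d\lambda=2\langle u^*,v^*\rangle,$$
where $u^*,v^*$ are the decreasing rearrangements on $[0,1]$. We bound the right side in two ways.

First, $u$, $-v$ and $w$ are nondecreasing functions of $f$, so their increments between any two points have the same sign. With (7), this gives
$$\rho(t)^2\ge\|u(\cdot+t)-u\|^2+\|v(\cdot+t)-v\|^2=2\|u\|^2+2\|v\|^2\ge4\langle u^*,v^*\rangle.$$

Second, $uv=0$, so
$$2\langle u^*,v^*\rangle=\|u-v\|^2-\|u^*-v^*\|^2\le\|u-v\|^2-\Big(\int(u-v)\Big)^2=\operatorname{Var}(u-v).$$
This is at most $\operatorname{Var}f=1$, because $u-v$ is a $1$-Lipschitz function of $f$. ◀

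### C.2 Proof of Theorem 6

*Convergence.* In both regimes the points $j\tau$, $0\le j\le m$, become equidistributed in $\mathbb T$. The functions $f(s+\cdot)$ and $f(s+\cdot)f(t+\cdot)$ form compact families in $C(\mathbb T)$. Hence
$$\big\langle\nu(SW_{m,\tau}f(s)),\,\nu(SW_{m,\tau}f(t))\big\rangle\to g(t-s)$$
uniformly in $s$ and $t$. The squared radius of the smallest ball containing finitely many points $x_i$ is the maximum of $\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2$ over probability vectors $\lambda$. So the Čech filtrations on the common vertex set $\mathbb T$ are $o(1)$-interleaved. This proves part 1.

*The principal class.* By Lemma 7(1), the difference of the endpoints of any edge of $VR_{\sqrt2}$ has a representative in $(-1/3,1/3)$. As for the geodesic circle [1], these representatives add up to zero around a triangle, since their sum is an integer of absolute value less than $1$. Along a fine polygon they add up to $1$. As in Proposition 12, we obtain an integer cocycle that takes the value $1$ on the principal class. Thus $D^{VR}(\gamma_\infty)\ge\sqrt2$, and (2) gives $D(\gamma_\infty)\ge1/\sqrt2$.

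If $\rho<2r$ on an interval $[0,t]$, then for every $s$ the triples $\{s,s+y,s+y'\}$, with $y,y'\in[0,t]$ sufficiently close, are simplices of $\check C_r$. Indeed, their images lie within $\rho(y)/2+\rho(y'-y)$ of the midpoint of $\gamma_\infty(s)$ and $\gamma_\infty(s+y)$. We call these triples the *fan* of $[s,s+t]$. When $2r>\max\rho$, the fan of $[0,1]$ fills a fine polygon. Therefore
$$D(\gamma_\infty)\le\tfrac12\max\rho\le1.\tag{8}$$

*The other classes.* Put
$$\theta(r)=\min\Big\{\sqrt{3/2}\;r,\ r+\frac{\sqrt3-\sqrt2}2\Big\}.$$
For $y\ge0$, the minimum of $(\sqrt{3/2}-1)y$ and $\sqrt{y^2+1}-y$ is largest at $y=\sqrt2$, where it equals $\sqrt3-\sqrt2$. So Lemma 7(2) implies
$$\rho(s)/2\le\theta\big(\rho(t)/2\big)\qquad(0\le s\le t\le1/2).$$

Every edge of $\check C_r$ has the form $\{s,s+t\}$ with $0<t\le1/2$ and $\rho(t)<2r$. The fan of $[s,s+t]$ then lies in $\check C_{\theta(r)}$, and it makes the edge homologous to a fine path along $[s,s+t]$. After passing to a common subdivision, every $1$-cycle of $\check C_r$ becomes a multiple of a fine polygon.

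So for $r'\ge\theta(r)$, the image of $H_1(\check C_r)\to H_1(\check C_{r'})$ is spanned by the principal class. Its rank is at most $1$, and does not change when $r$ is decreased. Since $\theta(r)\to0$ as $r\to0$, exactly one bar starts at $0$, and it ends at $D(\gamma_\infty)$. Moreover, no bar born in $(0,r)$ survives beyond $\theta(r)$. Letting $r$ decrease to the birth time $a$ gives $d'\le\theta(a)$, which is part 3.

*Sharpness.* For $f(t)=\sqrt2\cos2\pi t$, the curve $\gamma_\infty$ is a round unit circle, so $d=1$. For the other end, let $f$ be $e^{\lambda\cos2\pi t}$, standardized to mean $0$ and variance $1$. Then $f\ge-\epsilon$, where $\epsilon\to0$ as $\lambda\to\infty$. Hence
$$g(t)+\epsilon^2=\int\big(f(x)+\epsilon\big)\big(f(x+t)+\epsilon\big)\,dx\ge0,$$
and (8) gives $d\le\sqrt{(1+\epsilon^2)/2}$. ◀

## D Proof for Section 5

**Proof of Corollary 8.** Write $\bar M=\bar M_{m,\tau}$. Divide $I$ into $\lceil\Lambda/r\rceil$ equal intervals. By a union bound, $p$ independent uniform times hit all of them with probability at least $1-\pi(p,r)$. In that case their images are within Hausdorff distance $r$ of $\bar M$.

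In particular, $\epsilon:=d_H(X,\bar M)\le1/(3b)$ outside an event of probability $\pi(n,1/(3b))$. Also $d_H(X^{(j)},X)\le d_H(X^{(j)},\bar M)$, so $\mathbb E L(1/12)\le\pi(b,1/12)$. By Markov's inequality, $c_\alpha\le1/6$ outside an event of probability $\alpha^{-1}\pi(b,1/12)$. We assume from now on that both bounds hold.

By Theorem 3(2), $\bar M$ has diameter at least $1$. Since $\bar M$ is connected, the distance from a suitable point maps it onto an interval of length at least $1$. So $b$ balls that cover $\bar M$ must have radius at least $1/(2b)$. Every subsample therefore satisfies
$$d_H(X^{(j)},X)\ge\frac1{2b}-\epsilon\ge\frac1{6b}.$$
This gives $c_\alpha\ge1/(3b)\ge\epsilon$. By stability, $d_B(\mathcal P(X),\mathcal P(\bar M))\le\epsilon\le c_\alpha$.

Since $b\ge4$, we have $\epsilon\le1/12$. The point given by Theorem 3(1) has persistence greater than $2\epsilon$, so it is matched with a point $(a,d)$ of $\mathcal P(X)$. This point satisfies $a\le\epsilon\le c_\alpha$ and
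$$d-a\ge\frac1{\sqrt3}-\frac16>\frac13\ge2c_\alpha.$$
So the rule reports a loop. Both error terms tend to zero when $b\to\infty$ and $b=o(n/\log n)$. ◀
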